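# On the Optimal Rate of Semi-Global Decoding over Runs of Bad Sub-blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best design rate at which semi-global decoding of spatially coupled LDPC codes recovers a run of $L$ consecutive bad sub-blocks. The setting is density evolution on the erasure channel. The optimum is over all unit-memory protographs that have no punctured nodes and meet prescribed local and one-sided thresholds. Semi-global decoding keeps at least a fraction $(L+1)/(2L)$ of the rate gain that global decoding draws from coupling, and this fraction is tight. For decoders that sweep back and forth in $K$ phases we prove an upper bound on the rate, which is exact for $L=2$. If $L\ge2$ and the bad sub-blocks are sufficiently close in quality to the good ones, the gap to global decoding is positive for every $K$ and decays exponentially. For a two-state Markov channel, and rates strictly between consecutive critical values, we obtain the optimal semi-global failure probability in the limit of rare runs.

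## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes are built by chaining copies of a graph. They approach capacity under belief-propagation (BP) decoding through threshold saturation [3]. Ram and Cassuto [1], [2] showed that the chain can also support fast reads in storage devices. Their *semi-global* (SG) decoder recovers a target sub-block (SB) by decoding some helper SBs on each side, once each, moving toward the target.

In [1] the performance of this decoder is reduced to thresholds of a single SB. Among them are the local threshold $\epsilon_1^*$ and the threshold $\epsilon_3^*$ of a SB with one known neighbor. They give lower bounds on the success probability of binary-regular protographs when the erasure rate varies between SBs as a Markov chain. These bounds give up on every SB whose erasure rate exceeds $\epsilon_3^*$, and hence on every SB beyond the Shannon limit of the code. That paper closes by asking how SG and global thresholds are related, and reports that a three-phase variant of the decoder comes close to global decoding in experiments.

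Li and Schmalen [4] found in simulations that joint decoding of the same SBs outperforms SG decoding. Erasure bursts have been analyzed for particular SC-LDPC ensembles under global and windowed decoding [5], [6]. To our knowledge, it was not known whether a better code could remove the loss of SG decoding altogether.

We show that in general it cannot, and we compute the loss. Consider density evolution on the binary erasure channel (BEC), for unit-memory protographs without punctured nodes. Require local decoding at erasure rate $a$, and decoding with one known neighbor at erasure rate $g\ge a$. Let $L$ consecutive SBs, with known neighbors at both ends, have erasure rate $b>g$. The supremum of the design rates at which SG decoding recovers each of them is

$$1-b+\min\left\{\frac{b-a}{L+1},\ \Big(\frac1{b-g}+\frac{L-1}{b}\Big)^{-1}\right\}.$$

For global decoding, the answer is the same expression without the term $(L-1)/b$.

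The converse starts from the cliff effect: a code that is efficient at $g$ recovers little at $b$. For a single code this is a known consequence of the area theorem [7]; see also [8]. Our main tool is an extension to chains, by which no SB of a run can advance far ahead of another. The constructions use two known devices, layered SC-LDPC ensembles [9] and diagonal interleaving [10]. The new part of the SG construction is a cycle of small, heavily protected pieces that carry information across SBs that fail to decode.

Section II sets up the model and Section III proves the rate bounds. Section IV reduces code design to a choice of sizes, and Section V uses this reduction to obtain the optimal rates. Section VI extends the SG converse to protographs with no assumption on $\epsilon_3^*$ and applies it to a Markov channel.

## II. Background

### A. Notations

Fix $0\le a\le g<b<1$ with $g>0$. The *parameter* of a SB is its erasure rate. A SB is *good* if its parameter is $g$ and *bad* if it is $b$. Vectors are compared elementwise by $\preceq$. For a protograph of rate $R$ we write

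$$\rho=1-R,\qquad \sigma=b-g,\qquad \gamma=\rho-g,\qquad \tau=b-\rho,$$

so that $\gamma+\tau=\sigma$. The *coupling gain* $\tau$ is the amount by which $R$ exceeds the capacity of a bad SB.

Let $\kappa=\max\{0,(g-\sigma)/\sigma\}$ and $S_K=1+\kappa+\dots+\kappa^{K-1}$, and define

$$T_K(L)=\min\left\{\frac{b-a}{L+1},\Big(\frac1\sigma+\frac{L-1}{bS_K}\Big)^{-1}\right\},\qquad T_G(L)=\min\left\{\frac{b-a}{L+1},\sigma\right\}.$$

### B. Unit-Memory Protographs

A SB is a protomatrix $(B_{\rm left};B_{\rm loc};B_{\rm right})$ with nonnegative integer entries. Its $r$ columns are the variable nodes (VNs), and all of them are transmitted. The $l-t$ rows of $B_{\rm loc}$ are the local checks (LCs).

Each of $B_{\rm left}$ and $B_{\rm right}$ has $t$ rows. Row $i$ of $B_{\rm right}$ in SB $m$ and row $i$ of $B_{\rm left}$ in SB $m+1$ form one coupling check (CC). These rows are nonzero, since a check with all its edges in one SB counts as an LC.

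By *rate* we always mean the design rate $R=1-l/r$ of the long chain. No regularity or symmetry is assumed.

### C. Decoding Modes

All density-evolution (DE) values start at $1$. To *activate* a set of SBs is to iterate DE on their edges until convergence, keeping the values sent by the other SBs fixed. The *inputs* of a SB are the two vectors of erasure probabilities that its neighbors contribute to its CCs. A known neighbor gives input $\underline0$ and an unread neighbor gives $\underline1$. A VN is *recovered* when its erasure probability is zero.

On the BEC, DE describes peeling on the tree that covers the protograph [11]. Smaller parameters, smaller inputs and further activations therefore never hurt, and recovered VNs may be treated as known.

**Definition 1.** A protograph is *admissible* if a SB with parameter $a$ is recovered from its LCs, and a good SB is recovered both with inputs $(\underline0,\underline1)$ and with inputs $(\underline1,\underline0)$.

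Up to boundary cases, this says that $\epsilon_1^*\ge a$ and that $\epsilon_3^*\ge g$ in both directions.

**Definition 2.** An *$L$-run* consists of bad SBs $1,\dots,L$, with SBs $0$ and $L+1$ known. For a target $m$, an *inward phase* activates $1,\dots,m-1$, then $L,\dots,m+1$, then $m$, one SB at a time. An *outward phase* uses the reverse order. For odd $K$, the *$K$-phase decoder* performs $K$ alternating phases, starting inward. The *global decoder* activates all the SBs together.

The case $K=1$ is SG decoding, and $K=3$ is the variant proposed in [1].

**Definition 3.** $R_K(L)$ is the supremum of the rates of admissible protographs for which the $K$-phase decoder recovers every target of an $L$-run. $R_G(L)$ is the same supremum for the global decoder.

Clearly $R_1(L)\le R_3(L)\le\dots\le R_G(L)$.

### D. Finite Lifts

The converse proofs count checks in finite graphs. Lift $(B_{\rm left}+B_{\rm right};B_{\rm loc})$ to $n$ bits, along a sequence of lifts whose girth tends to infinity. Use the same permutations in every SB, so that the lifted chain is shift invariant.

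In the lifted chain, activation means peeling the bits of the active SBs for as long as possible. Bits of unread SBs count as unknown. A check that recovers a bit is *used*. Each check is used at most once, and afterwards it has no unknown neighbor.

If a finite schedule recovers a SB in DE, then peeling leaves $o(n)$ of its bits unknown in expectation. Indeed, finitely many iterations per activation bring the DE values arbitrarily close to their limits. Those iterations are exact at large girth, and peeling recovers every bit that BP recovers.

## III. Sub-Block Analysis and Rate Bounds

### A. A Single Sub-Block

A *side* of a SB is the set of its LCs together with either its left CCs or its right CCs. Each side has $\rho n$ checks.

**Lemma 1.** Consider a bad SB of an admissible protograph, with erasure set $\mathcal E$. Let $\mathcal U\subseteq\mathcal E$ be any random subset, and write $\mathbb E|\mathcal U|=(1-y)bn$. In each side, the expected number of checks with no neighbor in $\mathcal U$ is at most $(\gamma+gy+o(1))n$. In particular, $\gamma\ge0$.

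*Proof.* Form $\mathcal E'$ by keeping each element of $\mathcal E$ with probability $g/b$, independently of everything else. Then $\mathcal E'$ is the erasure set of a good SB. By admissibility, peeling with the given side, with the corresponding neighbor known, recovers all but $o(n)$ bits of $\mathcal E'$ in expectation.

The set $\mathcal E'\cap\mathcal U$ has expected size $g(1-y)n$, and its recovered bits use distinct checks adjacent to $\mathcal U$. At most $(\rho-g(1-y)+o(1))n$ checks of the side remain, as claimed. Taking $\mathcal U=\mathcal E$ gives $\gamma\ge0$. ∎

### B. Runs

We first record the usual counting bound for bursts.

**Proposition 1.** If the LCs recover a SB with parameter $a$, and global decoding recovers an $L$-run, then $(L+1)\tau\le b-a$.

*Proof.* Each recovered bit uses its own check. Hence $(l-t)/r\ge a$ and $Lb\le L\rho+t/r\le(L+1)\rho-a$. ∎

A bad SB has *progress* $y$ if the expected number of its erased bits recovered so far is $ybn$.

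**Proposition 2.** Consider an $L$-run of an admissible protograph after any sequence of activations, and let $y_i$ be the progress of SB $i$. For $1\le j\le k\le L$,

$$\sigma\sum_{i=1}^k y_i\le g\,y_j+(k+1)\gamma+o(1).\tag{1}$$

If $L\ge2$ and only SB $1$ has been activated, then

$$\sigma y_1\le\gamma+o(1).\tag{2}$$

*Proof.* The checks adjacent to SBs $1,\dots,k$ are covered by the left sides of SBs $1,\dots,j$ and the right sides of SBs $j,\dots,k$. A used check has no neighbor among the remaining erasures of any SB. Apply Lemma 1 to these $k+1$ sides, taking for $\mathcal U$ the remaining erasures of the respective SB. This gives

$$b\sum_{i=1}^k y_i\le\sum_{i=1}^k(\gamma+gy_i)+(\gamma+gy_j)+o(1),$$

which is (1).

For (2), every right CC of SB $1$ has an unread neighbor, so only the left side is used. Thus $by_1\le\gamma+gy_1+o(1)$. ∎

When $\gamma$ is small, (1) bounds the progress of the whole run by that of its least advanced SB. A decoder that visits some SB only a few times is limited accordingly.

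**Proposition 3.** For every $L\ge1$ and odd $K$,

$$R_K(L)\le1-b+T_K(L),\qquad R_G(L)\le1-b+T_G(L).$$

*Proof.* Proposition 1 and $\gamma\ge0$ give $\tau\le T_G(L)$ for both decoders. This finishes the proof if $L=1$. It also finishes it if $b\ge2g$, because then $1/\sigma\le2/b$ and $T_K(L)=(b-a)/(L+1)$.

Let $L\ge2$ and $b<2g$, so that $\kappa\sigma=g-\sigma$. Consider a schedule of $K+1$ steps. Odd steps activate SB $1$, and even steps activate SBs $2,\dots,L$ together. For a target $m\ge2$, the $K$-phase decoder splits into $K+1$ stretches that lie alternately in SB $1$ and in SBs $2,\dots,L$. Our schedule dominates all these decoders, so it recovers SBs $2,\dots,L$.

Let $z_k$ be the progress after step $k$ of SB $1$ if $k$ is odd, and of SB $2$ if $k$ is even. We omit $o(1)$ terms. After step $k+1$, the first two SBs have progress $z_k$ and $z_{k+1}$ in some order. By (2), and by (1) applied to these two SBs,

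$$\sigma z_1\le\gamma,\qquad \sigma z_{k+1}\le(g-\sigma)z_k+3\gamma.$$

Put $u_0=0$ and $u_k=\kappa\sigma z_k+2\gamma$ for $k\ge1$. Then $\sigma z_{k+1}\le u_k+\gamma$ for $k\ge0$. Since $\kappa+2=b/\sigma$,

$$u_{k+1}\le\kappa u_k+\frac{b\gamma}{\sigma},\qquad\text{so}\qquad u_K\le\frac{bS_K\gamma}{\sigma}.$$

After the last step, (1) for the whole run with $j=1$ reads $\sigma(z_K+L-1)\le gz_K+(L+1)\gamma$. Equivalently, $(L-1)\tau\le u_K$. Hence $(L-1)\tau\le bS_K(1-\tau/\sigma)$, which gives the second term of $T_K(L)$. ∎

## IV. Code Design

Our constructions split a SB into pieces that behave like ideal erasure codes. All sizes below are fractions of the SB length.

**Definition 4.** A *blueprint* consists of:

- finitely many *pieces* $v$, with sizes $p_v>0$ that sum to $1$;
- a *private size* $c_v\ge0$ for each piece, and one *common size* $c\ge0$;
- finitely many *links* $u\to v$, each with a positive size. Such a link joins piece $u$ of every SB to piece $v$ of the next SB, and $u=v$ is allowed.

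Its *redundancy* is the sum of $c$, the private sizes and the link sizes. The *supply* of piece $v$ is $c_v$ plus the total size of its links, on either side, whose other end is known. In a SB with parameter $\epsilon\in\{a,g,b\}$ the decoding rules are:

- **(R1)** Piece $v$ is recovered if its supply is at least $\epsilon p_v$.
- **(R2)** If all other pieces of the SB are recovered, then $v$ is recovered if its supply plus $c$ is at least $\epsilon p_v$.
- **(R3)** The whole SB is recovered if $c\ge\epsilon$.

Sizes that we do not specify are zero.

**Lemma 2.** For every blueprint and every $\eta>0$, there is a unit-memory protograph with the following properties. Its value of $\rho$ exceeds the redundancy of the blueprint by at most $\eta$. Its VNs are partitioned into the pieces, and every activation recovers at least what repeated use of (R1)–(R3) recovers.

*Proof.* See the Appendix. ∎

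## V. Optimal Rates

### A. Semi-Global Decoding

**Theorem 1.** For every $L\ge1$, $\;R_1(L)=1-b+T_1(L)$.

*Proof.* By Proposition 3 and Lemma 2, it suffices to give a suitable blueprint of redundancy $b-T$, where $T=T_1(L)$.

Pieces $1,\dots,L-1$, the *relays*, have size $T/b$ each. Piece $0$, the *core*, has size $p_0=1-(L-1)T/b>0$. For $0\le i\le L-1$ there is a link $i\to i+1\pmod L$ of size $T$. The common size is $c=b-(L+1)T\ge a$. The redundancy is $c+LT=b-T$. Moreover,

$$c+2T=bp_0,\qquad c+T\ge gp_0,\tag{3}$$

where the inequality is equivalent to $T/\sigma+(L-1)T/b\le1$.

Rule (R3) gives local decoding at $a$. By (R1), one link with a known other end suffices for a relay, even in a bad SB. A good SB with one known neighbor therefore recovers all its relays, and then its core by (R2) and (3). This proves admissibility.

Now consider an $L$-run. By induction from the left, the left input of SB $i$ suffices to recover its relays $i,\dots,L-1$. By induction from the right, the right input of SB $i$ suffices to recover its relays $1,\dots,i-1$. The target has both inputs, so it recovers all its relays.

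The target's core is linked to relay $L-1$ of the preceding SB and to relay $1$ of the following SB, or to a known SB at an end of the run. Both ends are known. By (R2) and (3), the core is recovered. ∎

### B. Global and Multi-Phase Decoding

**Theorem 2.** For every $L\ge1$,

$$R_G(L)=\lim_{K\to\infty}R_K(L)=1-b+T_G(L).$$

If $L\ge2$ and $\sigma<(b-a)/(L+1)$, then $R_K(L)<R_G(L)$ for every odd $K$, and

$$R_G(L)-R_K(L)=e^{-\Theta(K)},$$

with constants that depend on $a,g,b,L$.

*Proof.* We arrange a decoding wave across pieces of geometrically growing size. Fix $\rho_0\ge g$ with $(L+1)\rho_0>Lb+a$, and put $s=\rho_0-a>0$. Then $a+s(L+1)/L>b$. Choose an integer $w$, and then $\theta>1$, such that $\zeta=1-\theta^{-w}(1-\frac1{2w})$ satisfies

$$a+s\Big(\frac{L+1}{L}-\zeta\Big)\ge b.\tag{4}$$

Take pieces $1,\dots,Z$, where $Z>w$, with $p_z$ proportional to $\theta^z$. Set $c_z=bp_z$ for $z\le w$ and $c_z=ap_z$ otherwise. For $1\le|z-z'|\le w$, add a link $z\to z'$ of size $s\min\{p_z,p_{z'}\}/(2w)$. Add links $z\to z$ where needed, so that the links of piece $z$ total $sp_z$ on each side. Rule (R1) gives admissibility. The redundancy is at most

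$$\rho_0+\sum_{z\le w}p_z\le\rho_0+\theta^{w-Z}.$$

We follow the pieces that the rules recover. After the first phase, pieces $1,\dots,w$ are recovered in every SB of the run. Suppose that some SB is incomplete. Take a maximal interval of incomplete SBs, of length $k\le L$, and let $z_i>w$ be the first unrecovered piece of SB $i$. We bound the sum, over this interval, of the supply of $z_i$ divided by $p_{z_i}$.

The private sizes contribute $ka$, and the two known SBs next to the interval contribute $2s$. Consider two adjacent SBs of the interval, whose first unrecovered pieces are $z$ and $z+h$ with $h\ge0$. We count only links between pieces of different indices.

- Piece $z+h$ has at least $\max\{w-h,0\}$ links to recovered pieces of the other SB.
- Piece $z$ has at least $w+\min\{\max\{h-1,0\},w\}$ such links.

Together these are at least $2w-1$ links. The size of each is at least $s\theta^{-w}/(2w)$ times the size of either endpoint. The pair therefore contributes at least $s(1-\zeta)$. By (4), the sum is at least

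$$ka+2s+(k-1)s(1-\zeta)\ge kb.$$

Hence (R1) applies to some $z_i$.

Every further inward phase thus recovers a new piece, and

$$R_K(L)\ge1-\rho_0-\theta^{w-Z}\qquad\text{for }K\ge2LZ+1.\tag{5}$$

Let $Z\to\infty$, and then let $\rho_0$ decrease to $\max\{g,(Lb+a)/(L+1)\}=b-T_G(L)$. With Proposition 3, this proves the first claim.

If $\sigma<(b-a)/(L+1)$, then $R_G(L)=1-g$ and we may take $\rho_0=g$. By (5), the gap decays at least exponentially. On the other hand, Proposition 3 gives

$$R_G(L)-R_K(L)\ge\frac{(L-1)\sigma^2}{bS_K+(L-1)\sigma}.$$

For $L\ge2$ this is positive, and $S_K$ grows at most exponentially. ∎

**Corollary 1.** The optimal coupling gains of SG and global decoding satisfy

$$T_1(L)\ge\frac{L+1}{2L}\,T_G(L),$$

with equality when $a=0$ and $\sigma=b/(L+1)$.

*Proof.* Since $1/\sigma\le1/T_G(L)$ and $(L+1)/b\le1/T_G(L)$,

$$\frac1\sigma+\frac{L-1}{b}\le\frac{2L}{(L+1)\,T_G(L)}.$$

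Also $(b-a)/(L+1)\ge T_G(L)$. In the stated case, $T_1(L)=b/(2L)$ and $T_G(L)=b/(L+1)$. ∎

For runs of length two, Proposition 3 is exact for every number of phases.

**Theorem 3.** For every odd $K$, $\;R_K(2)=1-b+T_K(2)$.

*Proof.* If $b\ge2g$, then $T_K(2)=T_1(2)$ and Theorem 1 applies. Let $b<2g$. Take pieces $1,\dots,K+1$ with sizes in the ratios

$$\frac\sigma b:1:\kappa:\dots:\kappa^{K-1}.$$

For $1\le k\le K$, add links $k\to k+1$ and $k+1\to k$, each of size $\sigma p_{k+1}$. Set $c=(g-\sigma)p_{K+1}$.

One known neighbor supplies $bp_1$ to piece $1$, and $gp_k$ to piece $k$ for $2\le k\le K$. Together with $c$, it supplies $gp_{K+1}$ to the last piece. A good SB is therefore recovered from either side. Summing these supplies shows that the redundancy is $b-T$, where

$$T=\sigma(1-p_1)=\Big(\frac1\sigma+\frac1{bS_K}\Big)^{-1}.$$

On a $2$-run, the decoder alternates between the two SBs in $K+1$ steps and ends at the target. We claim that step $k$ recovers pieces $1,\dots,k$ of the active SB. Piece $1$ needs only the outer neighbor. A piece $j$ with $2\le j\le k$ obtains the missing $\sigma p_j$ from piece $j-1$ of the other SB, which is known by induction. The last piece uses (R2). So the target is recovered.

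The links total $2T$, so $c=b-3T$. If $T\le(b-a)/3$, then (R3) gives local decoding and $T=T_K(2)$. Otherwise, run the construction with a larger value of $g$. The resulting $T$ is continuous in $g$ and tends to $0$ as $g\to b$, so some choice gives $T=(b-a)/3$. The protograph remains admissible for the original $g$. ∎

**Example 1.** Let $(a,g,b)=(0.2,0.5,0.55)$. Uncoupled SBs are limited to rate $0.45$, while $R_G(L)=0.5$ for $L\le6$. Theorem 1 gives $R_1(2)\approx0.4958$ and $R_1(6)\approx0.4844$. Theorem 3 gives $R_3(2)\approx0.49995$. On $2$-runs, three phases remove most of the loss, but not all of it.

## VI. Performance Over the Sub-Block Gilbert–Elliott Channel

In this section the target is far from the ends of the chain, as in [1, Sec. V]. The SG decoder reads finitely many helpers on each side, and the outermost helpers have input $\underline1$.

### A. Long Runs

The next result does not assume admissibility at $g$. It also shows that above the rate of Theorem 1, *every* SB of the run is lost.

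**Proposition 4.** Suppose that the LCs of a protograph recover a SB with parameter $a$. Let all SBs have parameters at least $g$, and let the target belong to $L$ consecutive SBs with parameters at least $b$. If SG decoding recovers the target, then $R\le R_1(L)$.

*Proof.* By monotonicity, we may assume that SBs $1,\dots,L$ are bad, that all others are good, and that the target $m$ has $D\ge L$ helpers on each side. If $L\ge2$, mirror the chain if necessary so that $m\ge2$. Let $(\underline\lambda,\underline\mu)$ be the inputs of the target. Any bad SB with inputs $\preceq(\underline\lambda,\underline\mu)$ is recovered.

*Step 1: decoding the whole run.* Activate $1-D,\dots,m-1$ in order. For $1\le k\le m$, the $D$ predecessors of SB $k$ are, position by position, no worse than those of SB $m$. The left input of SB $k$ is therefore $\preceq\underline\lambda$.

Next reveal SB $L+1$ and activate $L,\dots,m+1$. For $m\le k\le L$, the right input of SB $k$ results from passing $\underline0$ through $L-k$ bad SBs. The vector $\underline\mu$ results from passing some input through $L-k$ bad SBs. The right input of SB $k$ is therefore $\preceq\underline\mu$.

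It follows that SB $m$ is recovered, then $m+1,\dots,L$ in turn, and then $m-1,\dots,1$ in turn. In particular, Proposition 1 applies. We also obtain two facts:

1. SB $1$ is recovered from its left input and a known right neighbor.
2. If $L\ge2$, SBs $2,\dots,L$ are recovered without a second activation of SB $1$.

*Step 2: the first bad SB recovers little.* Pass to finite lifts. Let $\Lambda$ be the set of left CCs of SB $1$ that have no unknown neighbor in SB $0$ after the $D$ good helpers. Let $\mathcal A$ consist of $\Lambda$ and the LCs of SB $1$. Peel the erasures $\mathcal E$ of SB $1$ with $\mathcal A$. Let $\mathcal U$ be the remaining set and $y$ the progress. In expectation, this uses $ybn$ checks of $\mathcal A$, none adjacent to $\mathcal U$.

Thin $\mathcal E$ to $\mathcal E'$ as in Lemma 1, and peel $\mathcal E'$ with $\mathcal A$. Let $\Lambda'$ be the set of right CCs that then have no unknown neighbor in SB $1$. This set is the output of $D+1$ good helpers. Dropping the first helper can only shrink it, so shift invariance gives $\mathbb E|\Lambda'|\ge\mathbb E|\Lambda|$.

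Now reveal SB $2$ and continue peeling $\mathcal E'$. By fact 1, all but $o(n)$ of its bits are recovered in expectation. All checks used for $\mathcal E'$ lie in the set $\mathcal A'$ that consists of $\mathcal A$ and the right CCs outside $\Lambda'$. The preceding inequality gives $\mathbb E|\mathcal A'|\le\rho n$. In expectation, the bits of $\mathcal E'\cap\mathcal U$ use $g(1-y)n-o(n)$ checks of $\mathcal A'$, all adjacent to $\mathcal U$.

We have found two disjoint families of checks in $\mathcal A'$. Hence $by+g(1-y)\le\rho+o(1)$, that is,

$$y\le1-\tau/\sigma+o(1).\tag{6}$$

In particular $\tau\le\sigma$, which finishes the case $L=1$.

*Step 3: the first bad SB must recover enough.* Let $L\ge2$, and let $\Phi$ be the set of right CCs of SB $1$ with no neighbor in $\mathcal U$. The decoding in fact 2 uses only $\Phi$ and the right sides of SBs $2,\dots,L$.

For counting purposes, apply the first peeling process of Step 2 to the erasures $\mathcal E_L$ of SB $L$, with an independent shifted copy of $\Lambda$. This gives a pair $(\tilde{\mathcal U},\tilde\Phi)$ distributed as $(\mathcal U,\Phi)$. A check of $\tilde\Phi$ has no neighbor in $\tilde{\mathcal U}$, and SB $L+1$ is known. In the decoding of fact 2, such a check can therefore recover only a bit of $\mathcal E_L\setminus\tilde{\mathcal U}$. The number of used checks is at most

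$$|\Phi|+(L-1)\rho n-|\tilde\Phi|+|\mathcal E_L\setminus\tilde{\mathcal U}|.$$

Taking expectations gives $(L-1)\tau\le by+o(1)$. With (6), we get $(L-1)\tau\le b(1-\tau/\sigma)$. Together with Proposition 1, this gives $\tau\le T_1(L)$. ∎

### B. Optimal Failure Probability

Let the SB states form a stationary two-state Markov chain. A bad SB is followed by a bad one with probability $\alpha\in(0,1)$, and a good SB is followed by a bad one with probability $\beta\in(0,1)$. A SB is then bad with probability $\nu=\beta/(1-\alpha+\beta)$. Failure means that the target is not recovered in DE. Define

$$F_L=\nu\,\alpha^L\big(1+L(1-\alpha)\big).$$

**Theorem 4.** Let $L\ge1$ and $R_1(L+1)<R<R_1(L)$. Consider unit-memory protographs of rate at least $R$, without punctured VNs, whose LCs recover a SB with parameter $a$.

1. For every such protograph and any number of helpers, SG decoding fails with probability at least $F_L$.
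2. There exist such a protograph and a number $d$ of helpers, both independent of $\alpha$ and $\beta$, for which the failure probability is at most $F_L+d^2\nu\beta$.

For fixed $\alpha$, the optimal failure probability is therefore $F_L\,(1+O(\beta))$ as $\beta\to0$.

*Proof.* The chain is reversible. Given a bad target, the numbers $X$ and $Y$ of consecutive bad SBs on its two sides are independent, each taking the value $i$ with probability $(1-\alpha)\alpha^i$. Hence

$$\Pr(X+Y\ge L)=\sum_{k\ge L}(k+1)(1-\alpha)^2\alpha^k=\alpha^L\big(1+L(1-\alpha)\big).$$

So $F_L$ is the probability that the target belongs to $L+1$ consecutive bad SBs. Proposition 4 proves part 1.

For part 2, Theorem 1 provides an admissible protograph $\mathcal P$, of rate greater than $R$, whose SG decoder recovers $L$-runs. By monotonicity, it also recovers shorter runs.

We interleave $\mathcal P$ diagonally. A new SB consists of $J$ copies of the old one. For $j<J$, the right CCs of copy $j$ join it to copy $j+1$ of the next SB. The rows of $B_{\rm left}$ in copy $1$, and of $B_{\rm right}$ in copy $J$, become LCs. Local decoding is preserved. The rate drops by $t/(Jr)$, so it is at least $R$ for large $J$.

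The new chain is a disjoint union of terminated $\mathcal P$-chains of length $J$. Take $d=2(J-1)$ helpers, half on each side. On each short chain that meets the target, the decoder then performs SG decoding from both terminations.

Suppose that the bad SBs among the $d+1$ SBs read form one interval, possibly empty. A good target has only good SBs on one side, and admissibility recovers it. For a bad target, the good SBs on both sides are recovered in each short chain that meets it. The target is then recovered if the interval has length at most $L$.

If the bad SBs do not form an interval, there are $i<j$ in the window such that SB $i$ is bad, SB $j$ is good, and SB $j+1$ is bad. There are at most $d^2$ such pairs, and each has probability at most $\nu\beta$. ∎

The rates $R_1(L)$ decrease strictly to $1-b$. Theorem 4 thus covers every rate in $(1-b,R_1(1))$ other than these critical values.

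**Example 2.** Let $(a,g,b)=(0.2,0.48,0.55)$, $R=1/2$ and $\alpha=0.3$. Every protograph of this rate has $\epsilon_3^*\le1/2<b$. The bounds of [1] count every bad target as a failure, so they cannot certify a failure probability below $\nu$. Here $R_1(4)\approx0.5007$ and $R_1(5)\approx0.4964$. For rare runs, the optimal failure probability is asymptotic to $F_4\approx0.031\,\nu$.

## VII. Summary

For unpunctured unit-memory protographs on the BEC, we found the optimal design rate of SG decoding over a run of bad SBs. It results from two opposing requirements. A code that is efficient on good SBs recovers only a small part of a bad helper, yet that part must carry the helper's whole contribution to the rest of the run. The same counting bounds multi-phase decoders and gives the optimal failure probability for rare runs.

We did not determine $R_K(L)$ in general for $K\ge3$ and $L\ge3$. The converse does not cover punctured VNs or larger memory. The constructions are large and irregular, and it remains to see how closely small protographs can approach them.

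## Appendix: Proof of Lemma 2

We use the following form of threshold saturation.

**Fact ([3]).** For integers $3\le d_v<d_c$, consider the recursion

$$x_i\leftarrow\epsilon\Big(1-\frac1W\sum_{j=0}^{W-1}\Big(1-\frac1W\sum_{k=0}^{W-1}x_{i+j-k}\Big)^{d_c-1}\Big)^{d_v-1},\qquad1\le i\le M,\tag{7}$$

started at $x_i=1$, with $x_i=0$ outside $[1,M]$. If $\epsilon$ is below the MAP threshold of the $(d_v,d_c)$-regular ensemble, then for all sufficiently large $W$ and every $M$ the recursion converges to zero. This MAP threshold tends to $d_v/d_c$ as the degrees grow with a fixed ratio.

*Parameters.* An *instance* is a valid application of one rule. It specifies the rule and $\epsilon$, and for (R1) and (R2) also the piece and the set of its links with a known other end. There are finitely many instances. Put $p=p_v$ for (R1) and (R2), and $p=1$ for (R3).

Slightly increase $c$, every $c_v$ and every link size to rational values. Then perturb the $p_v$ to rational values with sum $1$, so that the inequality of every instance is strict. For each instance, choose a rational $\phi\in(\epsilon,1)$ such that $\phi p$ is at most the available check size.

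Choose $N$ so that $N$ times every size, and every $N\phi p$, is an integer. Take $N$, and then $W$, large enough that the Fact applies to $(d_v,d_c)=(N\phi p,Np)$ in every instance. Take $M$ much larger than $W$. Finally, fix a large integer $H$, and a small $\xi>0$ below the BP threshold of the $(3,H)$-regular ensemble.

*A random protograph.* Let $Q$ be a large multiple of $NWH$. Piece $v$ has $Qp_v$ VNs at each of the positions $1,\dots,M$, so $r=QM$.

A *layer* on $v$ has $Q/N$ checks at each of the positions $1,\dots,M+W-1$, each with $Np_v$ sockets. Split the VNs at position $i$ at random into $W$ equal groups, numbered $0,\dots,W-1$. Each VN of group $j$ sends one edge to position $i+j$. Attach the arriving edges to distinct random sockets, and drop the unused sockets. A *common layer* is formed by taking one layer on each piece and merging the checks of equal index.

Using independent layers, place:

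- $Nc_v$ layers on each piece $v$, and $Nc$ common layers, as LCs;
- for each link $u\to v$ of size $s$, $Ns$ layers on $u$ as rows of $B_{\rm right}$, and $Ns$ layers on $v$ as the matching rows of $B_{\rm left}$.

Empty checks are deleted, and a CC with one empty half becomes an LC, which only helps. The number of checks per VN is at most $1+(W-1)/M$ times the perturbed redundancy.

*Density evolution.* For a given instance, keep exactly $N\phi p$ of the available layers and remove the known VNs. Every remaining VN has degree $N\phi p$, and every check has $Np$ sockets, counting dropped ones.

Fix a number $I$ of iterations. As $Q\to\infty$, the depth-$2I$ neighborhood of a VN converges in distribution to a tree with independent uniform offsets, in which dropped sockets act as known VNs. The DE updates are multilinear in the values from independent subtrees. The expected DE values therefore tend to those of (7), whichever piece the VN belongs to.

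Choose $I$ and then $Q$ large. By the Fact and Markov's inequality, there is a realization in which at most $\xi r$ VNs have erasure probability above $\xi$ in some instance that concerns them. Fix this realization.

*Removing the remaining erasures.* Give each exceptional VN a degree-one LC. Partition every piece into groups of $H$ VNs, and add three LCs to each group, each adjacent to the whole group. Together these add at most $(\xi+3/H)r$ checks.

In every instance, the other checks bring the erasure probability of each relevant VN down to at most $\xi$. The $(3,H)$-regular checks then drive it to zero. All instances of (R1)–(R3) therefore hold in DE, and they can be applied in succession because recovered VNs may be treated as known. The perturbation, $W/M$, $\xi$ and $3/H$ can all be made arbitrarily small. ∎
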